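# The Complexity of Ranking Causes by Responsibility for Self-join-free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal responsibility ranks the tuples of a database by their contribution to a query answer. The first place in this ranking can be found by computing resilience, yet the responsibility of an arbitrary tuple can be NP-hard when resilience is easy. We ask how far down the ranking an efficient algorithm can go. We answer this question in data complexity for every self-join-free Boolean conjunctive query, under set semantics and without functional dependencies.

(1) Each query has a *depth* $d\in\{0,1,2,\dots,\infty\}$, computable in polynomial time. On databases of size $n$, the $k$ most responsible tuples can be found in time $2^{O(k)}n^{O(1)}$ if $k\le d$. Finding them is NP-hard under Turing reductions if $k>d$. Every depth occurs. (2) The full ranking, and likewise responsibility, is in PTIME if every triad of the query is *sealed*, and NP-hard otherwise. This corrects the responsibility dichotomy of Freire, Gatterbauer, Immerman and Meliou, which classifies some PTIME queries as NP-complete. (3) For every query on the tractable side of the resilience dichotomy, responsibility is fixed-parameter tractable in the excess of the contingency size over the resilience.

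## 1. Introduction

A query answer may have thousands of causes, and a user will inspect only a few. Meliou et al. [10] proposed to order them by *responsibility*, a measure due to Chockler and Halpern [3]. Call a set of tuples a *cut* if deleting it makes the query false. The *cost* $c(t)$ of a tuple $t$ is the size of a smallest inclusion-minimal cut containing $t$, and its responsibility is $1/c(t)$. The size of a smallest cut is the *resilience* of the query [4].

**Responsibility and existing results.** Freire et al. [4] showed that the complexity of resilience for self-join-free queries is governed by certain triples of atoms, called *triads*. They also showed that responsibility can be harder than resilience. Their remedy [4, Section 5.5] is to report only the tuples of maximum responsibility, which can be found through resilience.

There may, however, be only one such tuple. What does it take to find the second, or the tenth?

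**Example 1.1 (Second place).** Consider the queries

$$
\begin{aligned}
q_{\mathrm{rats}} &\;:\!-\; A(x),\,R(x,y),\,S(y,z),\,T(z,x),\\
q_1 &\;:\!-\; A(u),\,R(u,x,y),\,S(u,y,z),\,T(u,z,x).
\end{aligned}
$$

Both have resilience in PTIME and NP-complete responsibility. We show that for $q_{\mathrm{rats}}$ the top $k$ causes can be found in polynomial time even when $k=O(\log n)$. For $q_1$, finding the top two is NP-hard.

**Contributions of our work.**

*(1) The top $k$ causes.* A triad that is harmless for resilience can become harmful once some variables are set to constants. The *depth* $d(q)$ is the least number of endogenous atoms that become constant when this happens. We prove that it is exactly the number of places of the ranking that are tractable (Theorem 3.5). Unless P = NP, an infinite strict hierarchy thus lies between resilience and responsibility.

*(2) The full ranking.* We characterize the queries for which all causes can be sorted efficiently (Theorem 4.8). The same criterion decides the complexity of responsibility. It differs from the criterion stated in [4], and Example 4.2 gives a six-atom counterexample to that statement. The resilience dichotomy of [4] is unaffected. Our two dichotomies divide the queries into four classes:

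| Condition on $q$ | Top $k$ causes | Full ranking | Example |
|---|---|---|---|
| $d(q)=0$ | NP-hard for all $k\ge1$ | NP-hard | triangle query |
| $0<d(q)<\infty$ | PTIME for $k\le d(q)$, otherwise NP-hard | NP-hard | $q_1$ |
| $d(q)=\infty$, some triad unsealed | time $2^{O(k)}n^{O(1)}$ | NP-hard | $q_{\mathrm{rats}}$ |
| all triads sealed | PTIME | PTIME | Example 4.2 |

*(3) Causes close to the top.* One can also measure distance from the top by cost. If $d(q)\ge1$ and the resilience is $r$, then all tuples of cost at most $r+g$ can be found in time $2^{O(g)}n^{O(1)}$, however large $r$ is (Theorem 5.1).

**Outline.** Section 2 gives the definitions and the tools taken from earlier work. Sections 3, 4 and 5 prove the three results. Sections 6 and 7 discuss related work and open problems.

## 2. Formal setup and connections

**General notations.** A *query* $q$ is a fixed self-join-free Boolean conjunctive query with $m$ atoms, each having a nonempty list of distinct variables as arguments. It need not be connected. Each atom is *endogenous* or *exogenous*, and only tuples of endogenous atoms may be deleted. Relations are sets, and there are no integrity constraints. The database $D$ has size $n$. Constants in $O(\cdot)$ may depend on $q$.

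In expressions such as $H\subseteq F$, an atom stands for its set of variables. A valuation $w$ of the variables *contains* one tuple $w[F]$ for each atom $F$. It is a *witness* if all these tuples are in $D$.

### 2.1 Resilience, responsibility and ranking

A *cut* is a set of endogenous tuples that meets every witness. A *contingency set* for an endogenous tuple $t$ is a set $\Gamma$ such that $\Gamma\cup\{t\}$ is a cut and $\Gamma$ is not. If one exists, $t$ is a *cause*, and its cost $c(t)$ is one plus the least size of a contingency set. Otherwise $c(t)=\infty$. Equivalently, $c(t)$ is the least size of an inclusion-minimal cut containing $t$ [11].

**Definition 2.1 (Ranking problems).** The *top-$k$ problem* asks for $k$ causes of smallest cost, or for all causes if there are fewer. The *full ranking problem* asks for all causes in order of nondecreasing cost. In both, ties may be broken arbitrarily and costs need not be reported. The problem $\mathtt{RSP}(q)$ asks, given $D$, $t$ and $b$, whether $c(t)\le b$.

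NP-hardness of the two ranking problems refers to polynomial-time Turing reductions. Our algorithms also report costs and all ties.

We often use *domination* [10, 4]. If $H\subseteq F$ are endogenous and a tuple $f$ of $F$ lies in a witness, then its projection $f[H]$ lies in every witness containing $f$. So $f$ may be replaced by $f[H]$ in any cut. Tuples lying in no witness may be dropped from a cut.

### 2.2 Triads

A *path* from an atom $F$ to an atom $G$ is a nonempty sequence of variables that starts in $F$ and ends in $G$, in which consecutive variables occur together in some atom. It *avoids* a set if it uses no variable of that set. A *triad* [4] is a set of three endogenous atoms, any two of which are joined by a path avoiding the third. In particular, no atom of a triad contains another. The *size* of a triad is the sum of the arities of its atoms in $q$.

**Lemma 2.2 (Shrinking).** *Let $\{F,S,T\}$ be a triad. If an endogenous atom $H\subseteq F$ is contained in neither $S$ nor $T$, then $\{H,S,T\}$ is a triad.*

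*Proof.* Prepend a variable of $H\setminus T$ to the path from $F$ to $S$, and a variable of $H\setminus S$ to the path from $F$ to $T$. The path from $S$ to $T$ already avoids $H$. ∎

A *cover* of a tripartite graph is a set of edges meeting every triangle. We write $\tau$ for its least size. Our lower bounds start from the resilience of the triangle query $R(x,y),S(y,z),T(z,x)$.

**Fact 2.3 (Triangles are hard [4, Section 3.1]).** *Given a tripartite graph and a number $b$, deciding whether $\tau\le b$ is NP-complete.*

We always discard edges lying in no triangle. A triangle $e$ has vertices $e_0,e_1,e_2$, one in each part. Its *side* $e^i$ is the edge that misses $e_i$, and such an edge has *type* $i$. Any two sides determine the triangle.

### 2.3 Network flow

The next lemma is the linearization of triad-free queries from [4, Section 3.2]. We include a proof because we also need it for disconnected queries and for atoms with equal or empty sets of variables.

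**Lemma 2.4 (Linearization).** *Let $\mathcal A$ be a set of endogenous atoms containing no triad. All atoms of the query can be arranged in a row so that each $M\in\mathcal A$ contains every variable occurring on both sides of $M$.*

*Proof.* We use induction on the number of atoms. If $|\mathcal A|\le2$, put its members at the ends of the row.

Otherwise, some $M\in\mathcal A$ meets every path between some two other atoms. Divide the atoms other than $M$ into classes, putting two in the same class if a path avoiding $M$ joins them. There are at least two classes, and different classes share only variables of $M$. For each class $C$, arrange $C\cup\{M\}$ by induction. Since $C$ is connected through variables outside $M$, it lies on one side of $M$.

Call $C$ *heavy* if it meets $\mathcal A$. In that case let $G_C$ be its member of $\mathcal A$ farthest from $M$, and let $N_C$ be the set of variables of $M$ occurring in $C$. Every atom of $C\cap\mathcal A$ contains $G_C\cap M$. For heavy classes, write $C\preceq C'$ if $C=C'$ or $N_C\subseteq G_{C'}$. This relation is transitive because $G_{C'}\cap M\subseteq N_{C'}$.

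Suppose three heavy classes $C,C',C''$ are pairwise incomparable. Go from $G_C$ within $C$ to a variable of $N_C\setminus G_{C''}$, cross $M$ to a variable of $N_{C'}\setminus G_{C''}$, and continue within $C'$ to $G_{C'}$, using no other variable of $M$. This path avoids $G_{C''}$. By symmetry we obtain a triad in $\mathcal A$, a contradiction. So by Dilworth's theorem the heavy classes split into two chains.

Going right from $M$, place the classes that are not heavy, and then one chain in decreasing order. Going left, place the other chain in decreasing order. Within each class keep the order of distance from $M$.

The claim is clear for $M$. For $G\in C\cap\mathcal A$, the only case not covered by induction is a variable of $M$ that occurs in a class $C'$ beyond $C$. Such a variable lies in $N_{C'}\subseteq G_C\cap M\subseteq G$. ∎

Let $M_1,\dots,M_p$ be the members of $\mathcal A$ from left to right. Following [10], form a *network* whose vertices are a source, a sink and the tuples of $M_1,\dots,M_p$. Each witness $w$ contributes the edges of a walk

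$$\text{source}\to w[M_1]\to\cdots\to w[M_p]\to\text{sink}.$$

Each edge is *labeled* with the tuples of $w$ for the atoms in the corresponding gap of the row. Parallel edges are allowed.

Consecutive edges agree on the atom between them. Hence, by Lemma 2.4, the vertices and labels of any source-to-sink walk are the tuples of a witness. Cuts consisting of tuples of $\mathcal A$ are therefore the vertex separators of the network. Giving forbidden vertices infinite capacity, we obtain:

**Corollary 2.5 (Flow).** *If $\mathcal A$ contains no triad, then in polynomial time we can find a smallest cut that uses only tuples of $\mathcal A$ and avoids a given set of tuples, or report that none exists.*

## 3. Complexity of the top $k$ causes

For a set $X$ of variables, let $q/X$ be the query obtained by erasing $X$ from every atom. An endogenous atom is *fixed* if it is contained in $X$, and *free* otherwise.

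**Definition 3.1 (Depth).** A triad $\{G_0,G_1,G_2\}$ of $q/X$ is *exposed* if no free atom $H$ satisfies $H\setminus X\subseteq G_i\cap G_l$ for some $i\ne l$. The *depth* $d(q)$ is the least number of fixed atoms over all $X$ for which $q/X$ has an exposed triad. It is $\infty$ if there is no such $X$.

Call a free atom $H$ *minimal* if $H\setminus X$ is inclusion-minimal among free atoms. A triad of minimal atoms is exposed, since none of its atoms contains another in $q/X$. Conversely, Lemma 2.2 shrinks any exposed triad to a triad of minimal atoms. Also, if $X$ fixes no atom, an exposed triad of $q/X$ is an exposed triad of $q$. So $d(q)=0$ is exactly the hardness condition for resilience in [4].

**Example 3.2 (All depths occur).** With $\mathbf u=(u_1,\dots,u_d)$, let

$$q_d\;:\!-\;A_1(u_1),\,A_2(u_1,u_2),\dots,A_d(\mathbf u),\,R(\mathbf u,x,y),\,S(\mathbf u,y,z),\,T(\mathbf u,z,x).$$

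The only triad is $\{R,S,T\}$. Exposing it requires fixing every $A_i$, and $X=\{u_1,\dots,u_d\}$ suffices. Thus $d(q_d)=d$.

In $q_{\mathrm{rats}}$, exposing the only triad $\{R,S,T\}$ would require $x\in X$. But then no path from $R$ to $T$ avoids $S$. Thus $d(q_{\mathrm{rats}})=\infty$.

### 3.1 Exposed triads make ranking hard

**Lemma 3.3 (Hardness beyond the depth).** *If $k>d(q)$, the top-$k$ problem is NP-hard.*

*Proof.* Let $\{G_0,G_1,G_2\}$ be exposed in $q/X$, with $d(q)$ fixed atoms. We use the triad embedding of [4]. For each triangle $e$ of a tripartite graph, define

$$w_e(x)=\begin{cases}0&x\in X,\\ \{e_i: x\notin G_i\}&x\notin X.\end{cases}$$

Let $D$ consist of the tuples of these valuations.

The tuple $w_e[H]$ mentions the vertex $e_i$ unless $H\setminus X\subseteq G_i$. So $w_e[G_i]$ encodes exactly the edge $j=e^i$, and we call it $t_j$. By exposure, every tuple of a free atom mentions at least two vertices. Assign to it an edge between two of them. The edges assigned to a cut of free tuples form a cover, because the cut meets every $w_e$.

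Conversely, any witness contains tuples $t_{j_0},t_{j_1},t_{j_2}$ of $G_0,G_1,G_2$. Take a path from $G_1$ to $G_2$ avoiding $X\cup G_0$. The value of each variable on it mentions a vertex of part $0$, and consecutive variables mention the same one. So $j_1$ and $j_2$ share their endpoint in part $0$. By symmetry, $j_0,j_1,j_2$ are the sides of a triangle. Every cover $J$ therefore gives a cut $\{t_j:j\in J\}$.

Each fixed atom has a single tuple, which is a cut by itself and so lies in no other minimal cut. It follows that:

- every free tuple has cost at least $\tau$;
- if a free tuple has cost $\tau$, its edge lies in a minimum cover;
- if $j$ lies in a minimum cover, then $c(t_j)=\tau$.

If $\tau<k$, we find $\tau$ by exhaustive search. Otherwise at least $k$ tuples have cost $\tau$, so every tuple in a top-$k$ answer has cost at most $\tau$. Since $k>d(q)$, one of them is free. Deleting its edge lowers $\tau$ by exactly one. Repeating this computes $\tau$, and Fact 2.3 applies. ∎

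### 3.2 Algorithm up to the depth

Computing the cost of a given tuple may be NP-hard. The key point is that the *cheapest tuple not yet found* is easier.

**Lemma 3.4 (The next cost).** *Let $L$ be a set of endogenous tuples with $|L|<d(q)$. In time $2^{O(|L|)}n^{O(1)}$ we can compute $\gamma=\min_{t\notin L}c(t)$ and, if $\gamma$ is finite, all $t\notin L$ of cost $\gamma$.*

*Proof.* Call a cut $\Gamma$ *new* if $\Gamma\cap L$ is not a cut. A minimal cut is new exactly when it is not contained in $L$, and every cut contained in a new cut is new. Hence $\gamma$ is the least size of a new cut, and $t\notin L$ has cost $\gamma$ exactly when it lies in a new cut of that size.

*Small cuts.* List all minimal cuts of size at most $|L|+1$ by repeatedly branching on the at most $m$ endogenous tuples of a witness not yet met. If one of them is new, this list gives the answer. We may thus assume that every new cut has more than $|L|+1$ tuples.

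*Candidates.* Consider each $L'\subseteq L$ that is not a cut. Let $W\neq\emptyset$ be the set of witnesses that $L'$ misses, and let $P$ be the set of endogenous tuples common to all of $W$. We have $P\subseteq L$, since for $f\in P\setminus L$ the set $L'\cup\{f\}$ would be a small new cut.

Let $X$ be the union of the atoms of the tuples in $P$. The witnesses in $W$ agree on $X$, so $P$ consists exactly of their tuples in the fixed atoms. There are therefore $|P|<d(q)$ fixed atoms. Thus $q/X$ has no exposed triad, and its minimal free atoms contain no triad.

For each endogenous $t\notin L$, take the database $D\setminus(L'\cup\{t\})$, select the common values of $X$, and apply Corollary 2.5 to $q/X$. This gives a smallest cut $\Delta$ of that database that uses only minimal free atoms and avoids $L$, if one exists. Call $L'\cup\{t\}\cup\Delta$ a *candidate for $t$*. Every candidate is a new cut.

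*Correctness.* It remains to show that if $t\notin L$ lies in a new cut of size $\gamma$, then some candidate for $t$ has size $\gamma$. Among such cuts, choose $\Gamma$ with $L'=\Gamma\cap L$ as large as possible. Define $W,P,X$ from this $L'$.

Let $f\in\Gamma\setminus(L\cup\{t\})$ be a tuple of atom $F$. As $\Gamma$ is minimal, $f$ lies in a witness in $W$. Since $f\notin P$, the atom $F$ is free. Choose a minimal free atom $M$ with $M\setminus X\subseteq F\setminus X$. All witnesses in $W$ containing $f$ contain the same tuple $f'$ of $M$. So replacing $f$ by $f'$ in $\Gamma$ yields a cut.

Since $M$ is free, $f'\notin P$, and so $L'\cup\{f'\}$ is not a cut. Also $f'\notin L'$, since $f'$ lies in a witness in $W$. If $f'$ were in $L$, the replacement would give a new cut of size $\gamma$ that contains $t$ and has a larger intersection with $L$. Hence $f'\notin L$.

Now replace every such $f$ by its $f'$. We obtain at most $\gamma-|L'|-1$ tuples of minimal free atoms, none in $L$, that meet every witness missed by $L'\cup\{t\}$. The candidate for $L'$ and $t$ therefore has size at most $\gamma$. ∎

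### 3.3 Dichotomy for the top $k$ causes

**Theorem 3.5 (Top-$k$ dichotomy).** *Let $q$ be a self-join-free Boolean conjunctive query and let $k\ge1$. If $k\le d(q)$, then the top $k$ causes, their costs and all causes tied with them can be computed in time $2^{O(k)}n^{O(1)}$, where the exponent of $n$ does not depend on $k$. If $k>d(q)$, the top-$k$ problem is NP-hard.*

*Proof.* Start with $L=\emptyset$. While $|L|<k$ and causes remain, add to $L$ the tuples returned by Lemma 3.4. There are at most $k$ rounds. The lower bound is Lemma 3.3. ∎

**Proposition 3.6 (Computing the depth).** *The depth is computable in time polynomial in the size of $q$.*

*Proof.* For each triple $\mathcal T=\{G_0,G_1,G_2\}$ of endogenous atoms, start with $X=\emptyset$. Whenever an endogenous $H$ satisfies $H\subseteq X\cup(G_i\cap G_l)$ with $i\neq l$, add its variables to $X$. Call the final set $X_{\mathcal T}$.

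If $\mathcal T$ is a triad of $q/X_{\mathcal T}$, it is exposed. Conversely, suppose $\mathcal T$ is an exposed triad of some $q/X$. Then $X$ is closed under the rule, so $X_{\mathcal T}\subseteq X$, and $\mathcal T$ is also a triad of $q/X_{\mathcal T}$. It thus suffices to test the sets $X_{\mathcal T}$. ∎

## 4. Complexity of the full ranking

Infinite depth makes every fixed number of places tractable. For the whole ranking we need a stronger condition.

**Definition 4.1 (Sealed triad).** The *core* of an endogenous atom $F$, written $\operatorname{core}(F)$, is the union of the endogenous atoms strictly contained in $F$. A triad $\{F,S,T\}$ is *sealed at $F$* if no path from $F$ to $S$ or to $T$ avoids $\operatorname{core}(F)$. It is *sealed* if it is sealed at one of its atoms.

The criterion in [4, Section 5] is different. There, a variable $x$ of $F$ is *solitary* if no path from $x$ to another endogenous atom avoids $F\setminus\{x\}$. The atom $F$ is *fully dominated* if each of its non-solitary variables lies in an atom strictly contained in $F$. Responsibility is stated to be NP-complete whenever a triad remains after the fully dominated atoms are made exogenous.

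**Example 4.2 (Full domination misses easy queries).** Let all atoms of the following query be endogenous:

$$q\;:\!-\;A(x),\,B(y),\,S(y,z),\,T(z,x),\,F(x,y,u,u_1),\,G(x,y,u,u_2).$$

No atom is fully dominated. In particular, $u$ is not solitary in $F$ or $G$, and it lies in no smaller atom. Since $\{F,S,T\}$ is a triad, the criterion of [4] classifies $q$ as hard.

However, the only triads are $\{F,S,T\}$ and $\{G,S,T\}$, and both are sealed by the core $\{x,y\}$. Theorem 4.8 puts $\mathtt{RSP}(q)$ in PTIME. The step that fails is Case 3 of the hardness proof in [4, Section 5.1]. It takes $A,B,G$ as the legs of a tripod, although $G$ contains $A$ and $B$.

A *corner opposite $G_i$* in a triad $\{G_0,G_1,G_2\}$ is an endogenous atom that is contained in the other two atoms but not in $G_i$.

**Lemma 4.3 (Corners).** *Let $\{G_0,G_1,G_2\}$ be a triad and let $X=G_0\cap G_1\cap G_2$.*

*(a) If the triad has no corner, it is an exposed triad of $q/X$.*

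*(b) If it has a corner $A_i$ opposite each $G_i$, then $\{A_0,A_1,A_2\}$ is an exposed triad of $q/X$, and a triad of $q$ of smaller size.*

*Proof.* (a) The three paths avoid $X$. A free atom $H$ with $H\setminus X\subseteq G_i\cap G_l$ would be a corner.

(b) Choose $x_0\in A_0\setminus G_0$ and $x_1\in A_1\setminus G_1$. Both lie in $G_2$, so they form a path from $A_0$ to $A_1$. It avoids $G_0\cap G_1\supseteq A_2\cup X$. The other paths are symmetric. The triad is exposed because $A_i\cap A_l\subseteq X$ for $i\ne l$. It is smaller because $A_0\subsetneq G_1$, $A_1\subsetneq G_2$ and $A_2\subsetneq G_0$. ∎

### 4.1 Unsealed triads and hardness

**Lemma 4.4 (Encoding covers).** *Suppose $q$ has an unsealed triad. From a tripartite graph we can compute in polynomial time a database, a number $\beta$, and a tuple $t_j$ for each edge $j$ of type $0$, such that $c(t_j)\ge\beta+\tau$, with equality exactly when $j$ lies in a minimum cover.*

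*Proof.* Let $\{G_0,G_1,G_2\}$ be unsealed. Let $I$ be the set of indices $i$ for which there is a corner $A_i$ opposite $G_i$. If $|I|$ is $0$ or $3$, then Lemma 4.3 and the construction in Lemma 3.3 give the claim with $\beta=0$. Otherwise we may assume $I=\{1\}$ or $I=\{1,2\}$. Put

$$K=G_0\cap G_2\ \text{ if } I=\{1\},\qquad K=\operatorname{core}(G_0)\ \text{ if } I=\{1,2\}.$$

In both cases $A_i\subseteq K$ for $i\in I$, and $K\subsetneq G_i$ for $i\notin I$.

*Construction.* For each triangle $e$, define a *primary* witness $w_e$. It has value $0$ on $K$, value $e^i$ on $G_i\setminus K$ for each $i\notin I$, and value $e$ elsewhere.

If an edge $j$ of type $i\in I$ lies in $n_j$ triangles, create $n_j-1$ fresh constants, called the *tokens* of $j$. Let $\beta$ be the total number of tokens. For each triangle $e$, each $i\in I$ and each token $a$ of $e^i$, define a *secondary* witness $w_{e,a}$. It agrees with $w_e$ on $G_i$, has value $a$ on $A_i\setminus G_i$, and has the fresh value $(e,a)$ elsewhere.

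We call $w_e$ and $w_{e,a}$ *listed* witnesses with *index* $e$. The database consists of their tuples. The *main* tuples are

$$t_{e^i}=w_e[G_i]\ \ (i\notin I),\qquad s_{e,i}=w_e[G_i]\ \ (i\in I),\qquad \pi_a=w_{e,a}[A_i].$$

Note that $\pi_a$ depends only on $a$. A *zero* tuple is one whose values are all $0$.

In any listed witness with index $e$, the following holds:

($\ast$) If $I=\{1\}$, the value of a variable outside $G_2$ determines $e^0$, and the value of a variable outside $G_0$ determines $e^2$. If $I=\{1,2\}$, the value of a variable outside $K$ determines $e^0$, and the value of a variable outside $G_0$ determines $e$.

**Claim 1.** *Every witness $w$ contains either $w_e[G_0],w_e[G_1],w_e[G_2]$ for some $e$, or $s_{e,i}$ and $\pi_a$ for some $e$, some $i\in I$ and some token $a$ of $e^i$.*

For each tuple of $w$, choose a listed witness containing it, called its *origin*. Let $e$ be the index of the origin of $w[G_1]$.

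Suppose $I=\{1\}$. Then $w[G_1]=s_{e,1}$. Let $e'$ and $e''$ be the indices of the origins of $w[G_0]$ and $w[G_2]$. Applying ($\ast$) along the triad's paths from $G_1$ to $G_0$ and to $G_2$, we see that $e'$ shares side $0$ with $e$, and $e''$ shares side $2$ with $e$.

- If $w[A_1]$ is zero, both origins are primary. This gives the first alternative.
- Otherwise $w[A_1]=\pi_a$, and the origins are $w_{e',a}$ and $w_{e'',a}$. So $a$ is a token of an edge $j$ that is side $1$ of both $e'$ and $e''$. The endpoints of $j$ are $e'_2=e_2$ and $e''_0=e_0$. Hence $j=e^1$, which gives the second alternative.

Suppose $I=\{1,2\}$. Applying ($\ast$) along a path from $G_1$ to $G_2$ avoiding $G_0$, we see that the origin of $w[G_2]$ also has index $e$. Since the triad is not sealed at $G_0$, some path from $G_0$ to $G_1$ or $G_2$ avoids $K$. So the index of the origin of $w[G_0]$ shares side $0$ with $e$.

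Observe that if $w[G_1]\ne s_{e,1}$, then its origin uses a token of $e^2$. That token appears on $A_2\subseteq G_0\cap G_1$, and hence in $w[G_0]$. The same holds with $1$ and $2$ exchanged.

- If the origin of $w[G_0]$ is primary, then $w[G_0]=t_{e^0}$ contains no token. This gives the first alternative.
- Otherwise that origin uses a token $a$, say of an edge of type $1$. Then $w[A_1]=\pi_a$. As $A_1\subseteq G_2$, the origin of $w[G_2]$ is $w_{e,a}$, so $a$ is a token of $e^1$. No other token appears in $w[G_0]$, so $w[G_1]=s_{e,1}$. This gives the second alternative.

**Claim 2.** *For each nonzero endogenous tuple $f$, some main tuple lies in every listed witness containing $f$.*

If $f$ contains a value $a$ or $(e,a)$, take $\pi_a$. Otherwise $f=w_e[H]$ for some $e$ and some $H\not\subseteq K$. It can lie in a secondary witness for an edge of type $i$ only if $H\subseteq G_i$.

If $H$ is contained in no $G_i$ with $i\in I$, then the listed witnesses containing $f$ are all primary. A nonzero value of $f$ determines $e^l$ for some $l\notin I$. Take $t_{e^l}$.

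Now let $H\subseteq G_i$ with $i\in I$. Then $H$ lies in no other atom of the triad:

- If $I=\{1\}$, there are no corners opposite $G_0$ or $G_2$. So if $H$ lay in one of them, it would lie in both, and hence in $K$.
- If $I=\{1,2\}$, then $H\subseteq G_1\cap G_2$ implies $H\subseteq G_0$. Further, $H\subseteq G_0\cap G_i$ implies $H\subsetneq G_0$, and hence $H\subseteq K$.

By ($\ast$), $f$ therefore determines $e$. The listed witnesses containing it are $w_e$ and the $w_{e,a}$ with $a$ a token of $e^i$. Take $s_{e,i}$. This proves Claim 2. The case $H=G_i$ also shows that the tuples $s_{e,i}$ are distinct.

*From covers to cuts.* Let $J$ be a cover. For each $j\in J$ whose type is not in $I$, take $t_j$. For each edge $j$ of type $i\in I$, take the $n_j$ tuples $s_{e,i}$ with $e^i=j$ if $j\in J$, and otherwise take the $n_j-1$ tuples $\pi_a$ of its tokens. By Claim 1 this is a cut. It has size $\beta+|J|$ and no zero tuple.

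*From cuts to covers.* Let $\Gamma$ be a cut without zero tuples. Replace its non-main tuples using Claim 2. The resulting set $\Gamma^*$ meets every listed witness. Let $J$ consist of the edges $j$ such that $t_j\in\Gamma^*$, or $s_{e,i}\in\Gamma^*$ for some $e^i=j$. Since $\Gamma^*$ meets every $w_e$, the set $J$ is a cover.

The only main tuples in $w_{e,a}$ are $s_{e,i}$ and $\pi_a$. So for an edge $j$ of type $i\in I$, the set $\Gamma^*$ contains all its tuples $s_{e,i}$ or all its tuples $\pi_a$. It thus contains at least $n_j-1$ of these tuples, and at least $n_j$ if $j\in J$. Hence $|\Gamma|\ge\beta+|J|$.

*Conclusion.* Let $j$ have type $0$. Every zero tuple is a proper projection of $t_j$, so a minimal cut containing $t_j$ has no zero tuple. Such a cut yields a cover containing $j$. Thus $c(t_j)\ge\beta+\tau$, and equality puts $j$ in a minimum cover.

Conversely, a minimum cover containing $j$ gives a cut of size $\beta+\tau$ that contains $t_j$ and has no zero tuple. Every cut without zero tuples has at least this size, so the cut is minimal. ∎

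**Lemma 4.5 (Unsealed triads are hard).** *If $q$ has an unsealed triad, then $\mathtt{RSP}(q)$ is NP-complete and the full ranking problem is NP-hard.*

*Proof.* A contingency set certifies membership in NP. For hardness, add a disjoint triangle to the graph, which raises $\tau$ by one. Its side $j$ of type $0$ lies in a minimum cover, so $c(t_j)=\beta+\tau$. Now apply Fact 2.3.

For the ranking, let $\tau'$ be the least size of a cover of the graph $\mathcal G$ that uses only edges of types $1$ and $2$. Computing $\tau'$ is a bipartite vertex cover problem and is in PTIME. Let $j$ be the edge of type $0$ whose tuple $t_j$ comes first in the ranking. If there is none, then $\tau=\tau'$. Otherwise

$$\tau(\mathcal G)=\min\{\tau',\,1+\tau(\mathcal G-j)\}.$$

Indeed, both terms are upper bounds. If some minimum cover uses an edge of type $0$, then by Lemma 4.4 one uses $j$, and the second term is tight. If none does, the first is tight. Iterating computes $\tau$. ∎

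### 4.2 The polynomial case

When all triads are sealed, we can split off a part of the query and solve it separately.

**Lemma 4.6 (Sealed block).** *Suppose all triads of $q$ are sealed. Let $\{F,S,T\}$ be a triad of least size, sealed at $F$, and let $K=\operatorname{core}(F)$. Let $C$ be the set of variables on paths that start in $F$ and avoid $K$. Then every endogenous atom meeting $C$ contains $K$.*

*Proof.* The set $C$ is disjoint from $S\cup T$. Any two of its variables are joined by a path inside $C$, and every atom meeting $C$ lies in $C\cup K$.

By Lemma 2.2 and minimality, an endogenous atom strictly contained in one atom of the triad is contained in a second. In particular, $K\subseteq S\cup T$.

The path from $F$ to $T$ avoiding $S$ must meet $K$. So some endogenous $A\subsetneq F$ is not contained in $S$. It is then contained in $T$, and is a corner opposite $S$. Likewise there is a corner opposite $T$. If the triad were also sealed at $S$ or $T$, the same argument would give a corner opposite $F$, and Lemma 4.3(b) would give a smaller triad. So it is sealed only at $F$.

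It suffices to consider an endogenous atom $G$ that is inclusion-minimal among those meeting $C$. A path from $S$ to $T$ avoiding $F$ avoids $K$, hence also $C$, and hence $G$. Any path starting in $F$ can be made to start in $G$ by prepending variables of $C$, which lie outside $S\cup T$. It follows that $\{G,S,T\}$ is a triad and that it is sealed at neither $S$ nor $T$. So it is sealed at $G$.

By the choice of $G$, its core is disjoint from $C$. Suppose $y\in K\setminus G$. Go inside $C$ from $G$ to $F$, and then to $y$. This path ends in $S$ or $T$ and avoids $\operatorname{core}(G)$, a contradiction. ∎

**Lemma 4.7 (Sealed triads are easy).** *If all triads of $q$ are sealed, then all costs are computable in polynomial time.*

*Proof.* For a valuation $v$, not necessarily a witness, let $\mu(q,D,v)$ be the least size of a cut containing no tuple of $v$, or $\infty$ if there is none. Guessing a witness that survives the contingency set, as in [10], gives

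$$c(t)=1+\min\{\mu(q,D\setminus\{t\},v): v\text{ is a witness of }D\text{ containing }t\}.\tag{4.1}$$

We compute $\mu$ by induction on the number of endogenous atoms. If $q$ has no triad, Corollary 2.5 applies.

Otherwise take $F,K,C$ from Lemma 4.6. Let the *block* consist of $F$ and all endogenous atoms meeting $C$. Let $q'$ be $q$ with the block made exogenous. If $C\ne\emptyset$, let $q_C$ consist of all atoms meeting $C$, with $K$ erased. Both queries have fewer endogenous atoms than $q$.

*All triads of $q'$ are sealed.* It suffices to check that the remaining endogenous atoms keep their cores. If $C\neq\emptyset$, an endogenous atom containing a block atom is itself in the block. If $C=\emptyset$, the block is $\{F\}$, and $F=K$ is a union of endogenous atoms that remain.

*All triads of $q_C$ are sealed.* A triad of $q_C$ is a triad of $q$, and so is sealed in $q$ at some atom $G$. Since all block atoms contain $K$, the core of $G$ in $q_C$ is $\operatorname{core}(G)\cap C$. So the triad is also sealed in $q_C$.

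*The recurrence.* Suppose a tuple of a block atom disagrees with $v$ on $K$. Then it disagrees with $v$ on some endogenous $H\subsetneq F$, which is outside the block. In a cut avoiding $v$, it can be replaced by its projection to $H$. We may thus assume that all block tuples in the cut agree with $v$ on $K$.

If $C=\emptyset$, the only such tuple is $v[F]$, which is forbidden. So $\mu(q,D,v)=\mu(q',D,v)$.

If $C\neq\emptyset$, let $D_C$ be the database for $q_C$ obtained by selecting the values of $v$ on $K$. Let $D^-$ be $D$ without the tuples of $F$ that agree with $v$ on $K$. The witnesses of $D^-$ are those of $D$ that disagree with $v$ on $K$. We claim that

$$\mu(q,D,v)=\min\{\mu(q',D,v),\ \mu(q_C,D_C,v)+\mu(q',D^-,v)\}.$$

The first term is clearly an upper bound. So is the second, since a cut of $D_C$ meets all witnesses agreeing with $v$ on $K$, and a cut of $D^-$ meets the others.

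Conversely, split an optimal cut into its block tuples $\Gamma_C$ and the rest $\Gamma'$. The tuples of $\Gamma_C$ lie only in witnesses agreeing with $v$ on $K$, so $\Gamma'$ is a cut of $D^-$. If $\Gamma_C$ is a cut of $D_C$, the optimum is at least the second term.

Otherwise $\Gamma_C$ misses a witness $u$ of $q_C$ in $D_C$. Suppose $\Gamma'$ misses a witness $w$ of $D$. Then $w$ agrees with $v$ on $K$. Overwrite $w$ on $C$ by $u$. The result is a witness, because every atom lies in $C\cup K$ or is disjoint from $C$. Both $\Gamma_C$ and $\Gamma'$ miss it, a contradiction. So $\Gamma'$ is a cut of $D$, and the optimum is at least the first term.

The number of recursive calls depends only on $q$. ∎

### 4.3 Dichotomy for the full ranking

Lemmas 4.5 and 4.7 give our second dichotomy.

**Theorem 4.8 (Full ranking and responsibility dichotomy).** *Let $q$ be a self-join-free Boolean conjunctive query. If all its triads are sealed, then $\mathtt{RSP}(q)$ and the full ranking problem are in PTIME. Otherwise $\mathtt{RSP}(q)$ is NP-complete and the full ranking problem is NP-hard.*

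The four classes in the introduction are disjoint, because finite depth implies an unsealed triad. To see this, take an exposed triad of $q/X$ of least size. By Lemma 2.2, none of its atoms strictly contains a free atom. So their cores lie in $X$, which the three paths avoid.

## 5. Responsibility close to resilience

A query of positive depth may have a hard second place. We now show that this hardness requires a large jump in cost. The algorithm branches along augmenting paths and uses the flow value to measure progress, in the spirit of Chen, Liu and Lu [2].

**Theorem 5.1 (Responsibility above resilience).** *Let $q$ be a self-join-free Boolean conjunctive query with $d(q)\ge1$. Given a database of finite resilience $r$ and an integer $g\ge0$, all tuples of cost at most $r+g$ can be found, with their costs, in time $2^{O(g)}n^{O(1)}$. If $d(q)=0$, this task is NP-hard already for $g=0$.*

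*Proof.* The last statement is Lemma 3.3 with $k=1$. So let $d(q)\ge1$. Choose one atom for each inclusion-minimal variable set of an endogenous atom. These atoms $M_1,\dots,M_p$ are pairwise incomparable and contain no triad. Domination and Corollary 2.5 give $r$.

By (4.1), it suffices to solve the following problem for each $t$, each witness $v$ containing $t$, and each $b\le r+g-1$: does $D\setminus\{t\}$ have a cut of size at most $b$ that avoids $v$? Build the network of Section 2.3 for $D\setminus\{t\}$. Call its vertices of the form $v[M_h]$ *protected*, and call the edges at these vertices *special*. Unprotected tuple vertices have capacity one, and everything else has infinite capacity.

*Normal cuts.* Every other endogenous atom $F$ contains some $M_h$. It lies in a gap of the row next to $M_h$, since otherwise Lemma 2.4 would give $M_h\subseteq M_{h-1}$ or $M_h\subseteq M_{h+1}$. So every edge labeled with a tuple $f$ of $F$ is incident to the vertex $f[M_h]$. If this vertex is unprotected, it can replace $f$ in a cut.

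Call an endogenous label *eligible* if it is not in $v$ and occurs only on special edges. We have shown that it suffices to look for *normal* cuts, consisting of unprotected vertices and eligible labels.

*States.* A state $(\Delta,E)$ consists of a set $\Delta$ of eligible labels and a set $E$ of special edges with no label in $\Delta$. A normal cut *fits* the state if it contains $\Delta$ and no label of an edge in $E$.

Let $\lambda(E)$ be the maximum flow value using only the non-special edges and $E$. The vertices of a fitting cut separate source from sink in this subnetwork. So a fitting cut has size at least $|\Delta|+\lambda(E)$.

We start from $(\emptyset,\emptyset)$, which every normal cut fits. A separator for the non-special edges, together with the endogenous tuples of $v$, is a cut of $D$. Hence $\lambda(\emptyset)\ge r-m$.

*Branching.* Abandon a state if $|\Delta|+\lambda(E)>b$. Otherwise take a flow of value $\lambda(E)$ in its subnetwork. Try to augment it in the larger network of all edges with no label in $\Delta$. If this fails, the larger network has a separator of $\lambda(E)$ unprotected vertices. Together with $\Delta$, it is the required cut.

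Otherwise take a simple augmenting path in the residual network, with the unprotected vertices split as usual. It visits each protected vertex at most once, so it uses at most $2m$ special edges. Let $E'$ be those not in $E$. A fitting cut either contains a label of an edge in $E'$ or does not. Accordingly, we branch to:

- $(\Delta\cup\{f\},E)$, for each eligible label $f$ that occurs on $E'$ and not on $E$;
- $(\Delta,E\cup E')$, where the augmenting path shows that $\lambda(E\cup E')>\lambda(E)$.

There are at most $2m^2+1$ branches, and every fitting cut fits one of them. Each branch increases $|\Delta|+\lambda(E)$. This quantity starts at $r-m$ or more, and we branch only while it is at most $r+g-1$. The search tree thus has at most $(2m^2+1)^{g+m}$ leaves. ∎

## 6. Related work

**Responsibility.** The closest work is [4], which supplies triads, the separating query $q_{\mathrm{rats}}$, and the algorithm for first place. Its hardness proof for $q_{\mathrm{rats}}$ exploits a dominating tuple that cannot be deleted, and Lemma 4.4 builds on that idea. Makhija and Gatterbauer [9] give linear programming formulations, dichotomies under bag semantics, and a finer analysis of the responsibility of a given tuple. We know of no earlier classification of the top-$k$ problem for $k\ge2$, and of no earlier correction of the responsibility criterion in [4].

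**Most responsible causes.** Salimi and Bertossi [11] relate causes to minimal hitting sets and database repairs. For general conjunctive queries, they show that recognizing a most responsible cause is $\mathrm{P}^{\mathrm{NP}[\log n]}$-complete, and that responsibility is fixed-parameter tractable in the cost itself. Our parameters $k$ and $g$ can be small while all costs are large.

**Ranking by other scores.** Abramovich et al. [1] prove, under a complexity conjecture, that comparing tuples by Banzhaf value has the same tractability boundary for self-join-free queries as computing these values. Theorem 4.8 shows a similar coincidence for the full responsibility ranking. Theorem 3.5 shows that it fails for initial segments, unless P = NP.

**Algorithmic techniques.** Forcing and forbidding elements of earlier solutions goes back to Lawler's procedure for the best $k$ solutions [6]. Lemma 3.4 adds an exchange argument that avoids the hard subproblems such constraints can create. Parameterization above a guaranteed value is due to Mahajan and Raman [8]. Triads resemble the asteroidal triples used by Lekkerkerker and Boland [7] to characterize interval graphs.

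## 7. Discussion and outlook

**Summary.** Unless P = NP, the depth of a self-join-free query is exactly the number of leading causes that can be found in polynomial time. Sealed triads determine when the whole ranking can be found. For every query of positive depth, all causes whose cost exceeds the best by $O(\log n)$ can also be found in polynomial time.

**Distinct costs.** One may instead ask for the $k$ smallest *distinct* costs. Lemma 3.4 does not give a polynomial algorithm for this, because many tuples can share first place. We leave this classification open, even for $k=2$.

**Functional dependencies and self-joins.** Under functional dependencies, fixing some variables can fix others, so depth and cores would have to take closures into account. With self-joins, even the classification of first place requires structures beyond triads [5]. Our theorems cover neither setting.
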